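\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\eq[1]{(\ref{eq:#1})}
\newcommand{\ti}{\mathbf{t}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\SSS}{\mathbf{S}}
\newcommand{\TT}{\mathbf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}

\title{Product Form Limits for Regenerative Processes with Dependent Cycles: a Criterion and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regenerative processes built from an i.i.d.\ sequence of vectors of dependent cycles, whose lengths are nonarithmetic with finite means. We determine exactly which laws of the cycle lengths and which diverging observation times guarantee a product form limit, whatever the contents of the cycles. Only pairs with almost surely proportional cycle lengths impose a condition. This replaces the sufficient condition of Jacobovic and Kella and, in particular, settles the case of equal means. For spread out cycle lengths we bound the error in total variation and give examples attaining the order of the bound. For jointly spread out cycle lengths with finite variances we find the correction term of order $t^{-1/2}$. Applications to L\'evy driven queues, clearing processes and status updating are given.
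\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} Primary 60K05; Secondary 60K25, 60G50, 60G51.

\section{Introduction}
Three models, all taken from Jacobovic and Kella \cite{jk}, will serve to explain the problem. Each consists of $m\ge2$ regenerative processes. Cycles that carry the same serial number may depend on each other, while the successive vectors of cycles are i.i.d. Section~\ref{sec:main} contains the general results and their proofs, and Section~\ref{sec:app} returns to the models. The one dimensional theory that we use can be found in Chapters V--VII of \cite{a03}.

\subsection{L\'evy driven queues with secondary jump inputs}\label{sec:queues}
The net inputs of $m$ queues are independent L\'evy processes $L_1,\ldots,L_m$ with negative means and no negative jumps. Queue $i$ begins its $n$th cycle at a level $U^i_n>0$, and the cycle ends when the queue is empty. The vectors $(U^1_n,\ldots,U^m_n)$ are i.i.d.\ and independent of the inputs. For a single queue, and for the connection with server vacations, see \cite{kw91}. By \cite{jk}, the workloads become independent if the cycle lengths are nonarithmetic with finite and pairwise different means. This excludes, for instance, statistically identical queues that receive the same jumps. Do these become independent too?

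\subsection{L\'evy driven clearing processes}\label{sec:clearing}
Here $m$ stores are fed by independent subordinators $J_1,\ldots,J_m$. Store $i$ is emptied after successive intervals $T^i_1,T^i_2,\ldots$, where the vectors $(T^1_n,\ldots,T^m_n)$ are i.i.d.\ and independent of the inputs. For clearing models see, e.g., \cite{k98,s74}. Again \cite{jk} requires different means. Some condition is needed for a product form, since stores that are always cleared together remain dependent in general. Does a joint limit nevertheless exist? When it is of product form, how much dependence is left at time $t$?

\subsection{Real-time status updating}\label{sec:updating}
Each of $m$ sources sends updates over its own channel (cf.\ \cite{yk12}). The $n$th update of source $i$ needs $B^i_n$ time units for transmission and is superseded $T^i_n$ time units after it is generated. The vectors $(T^i_n,B^i_n)_{1\le i\le m}$ are i.i.d. One wants the limiting probability that the latest update of every source has been delivered. What is this limit when some sources update at the same rate?

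\subsection{The common question}
Let $T^i$ be a generic cycle length of process $i$, let $\mu_i=ET^i$, and suppose that process $i$ is observed at time $v_i(t)\to\infty$. Theorem~1 of \cite{jk} gives a product form limit when
\begin{equation}\label{eq:jk}
\liminf_{t\to\infty}\frac{v_i(t)/\mu_i}{v_{i+1}(t)/\mu_{i+1}}>1,\qquad 1\le i<m.
\end{equation}
Under \eq{jk} the law of large numbers separates the serial numbers of the observed cycles. The closest later result known to us is Theorem~6.2 of Kordalis and Trevezas \cite{kt26}, where the separation comes from the central limit theorem. It gives independent equilibrium marks for integer valued Markov-additive processes at thresholds on the Brownian scale around a common direction. Its assumptions include a Brownian functional limit with nondegenerate pairwise contrasts, which for i.i.d.\ increments entails finite variances.

For nonarithmetic cycle lengths with finite means, Theorem~\ref{thm:iff} replaces \eq{jk} by the following: $|v_i(t)/\mu_i-v_j(t)/\mu_j|\to\infty$ for those pairs $i\ne j$ with $T^i/\mu_i=T^j/\mu_j$ almost surely (a.s.). Nothing is asked of the other pairs, and no second moment or domain of attraction is assumed. The condition is also necessary, already for the residual lifetimes. Theorem~\ref{thm:rate} gives a rate in total variation when each cycle length is spread out, with a matching lower bound for a class of examples. Theorem~\ref{thm:exp} gives the first correction term when the cycle lengths are jointly spread out and have finite variances.

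\section{The main results}\label{sec:main}
Let $M_m=\{1,\ldots,m\}$. Let $\xi=(X^i(\cdot),T^i)_{i\in M_m}$ have any joint law such that, for every $i$,
\begin{description}
\item{(i)} $T^i\ge0$ is nonarithmetic and $\mu_i=ET^i\in(0,\infty)$;
\item{(ii)} $X^i(\cdot)$ is right continuous with values in a separable metric space.
\end{description}
Separability serves only to treat the joint state as a Borel random element. Put $\TT=(T^1,\ldots,T^m)$. Let $\xi_n=(X^i_n(\cdot),T^i_n)_{i\in M_m}$, $n\ge1$, be independent copies of $\xi$, and let $\mathcal F_n=\sigma(\xi_1,\ldots,\xi_n)$. Define $S^i_n=T^i_1+\cdots+T^i_n$, $\SSS_n=(S^1_n,\ldots,S^m_n)$ and
\[
\tau_i(t)=\min\{n:S^i_n>t\},\qquad \beta_i(t)=t-S^i_{\tau_i(t)-1},\qquad \gamma_i(t)=S^i_{\tau_i(t)}-t .
\]
Thus $\tau_i(t)$ is an $(\mathcal F_n)$-stopping time, $\beta_i$ is the age and $\gamma_i$ is the residual lifetime. The $i$th regenerative process is $X_i(t)=X^i_{\tau_i(t)}(\beta_i(t))$. It converges in distribution (\cite{a03}, Theorem VI.1.2) to the law $\pi_i$ given by
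\begin{equation}\label{eq:pi}
\pi_i(f)=\frac1{\mu_i}E\int_0^{T^i}f(X^i(s))\,ds .
\end{equation}
For both $\beta_i$ and $\gamma_i$ the limit is $F^i_e(dx)=\mu_i^{-1}P(T^i>x)\,dx$. We write $\Pi=\pi_1\otimes\cdots\otimes\pi_m$.

\begin{definition}
Two different indices $i,j$ form a proportional pair if $T^i/\mu_i=T^j/\mu_j$ a.s.
\end{definition}

\begin{theorem}\label{thm:iff}
Fix a law of $\TT$ satisfying {\rm(i)} and nonnegative deterministic functions $v_1,\ldots,v_m$ that tend to infinity. The following are equivalent, all limits being taken as $t\to\infty$.
\begin{description}
\item{\rm(a)} $|v_i(t)/\mu_i-v_j(t)/\mu_j|\to\infty$ for every proportional pair $i,j$.
\item{\rm(b)} For every $\xi$ satisfying {\rm(ii)} whose cycle lengths have this joint law, $(X_1(v_1(t)),\ldots,X_m(v_m(t)))$ converges in distribution to $\Pi$.
\item{\rm(c)} For all $i\ne j$, $(\gamma_i(v_i(t)),\gamma_j(v_j(t)))$ converges in distribution to $F^i_e\otimes F^j_e$.
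\end{description}
\end{theorem}

Replacing $(X^i(s),T^i)$ by $(X^i(\mu_is),T^i/\mu_i)$ and $v_i$ by $v_i/\mu_i$ leaves $\pi_i$ unchanged. So until the end of the proof of Theorem~\ref{thm:iff} we take $\mu_1=\cdots=\mu_m=1$. The letters $c,C$ denote positive constants that depend only on the law of $\TT$ and may change from line to line. For $x\ge1$ and $\ti=(t_1,\ldots,t_m)\ge0$ let
\begin{align}
R(x)&=\sum_{i=1}^mE\left[T^i\min\{1,T^i/x\}\right],\label{eq:R}\\
D(\ti)&=\min\Big\{\min_i\sqrt{t_i},\ \min_{i,j\text{ proportional}}|t_i-t_j|\Big\},\label{eq:D}
\end{align}
where $\min\emptyset=\infty$. As $x\to\infty$, $R(x)$ decreases to zero. Also $xR(x)$ is nondecreasing, so $1/x\le CR(x)$.

The renewal measure $G_i=\sum_{n\ge0}P(S^i_n\in\cdot)$ gives mass at most $C(1+a)$ to any interval of length $a$. Since $\gamma_i(s)\le T^i_{\tau_i(s)}$, for nondecreasing $q\ge0$ and all $s\ge0$ we have
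\begin{equation}\label{eq:over}
Eq(\gamma_i(s))\le E\left[q(T^i)\,G_i((s-T^i,s])\right]\le CE\left[(1+T^i)q(T^i)\right].
\end{equation}
In particular the family $\{\gamma_i(s):s\ge0\}$ is tight and
\begin{equation}\label{eq:over2}
\sup_{s\ge0}E\min\{\gamma_i(s),x\}\le CxR(x),\qquad x\ge1 .
\end{equation}

We need two lemmas. The first bounds a two dimensional renewal measure. The order $t^{-1/2}$ is classical under moment assumptions (e.g., \cite{d66,gh11}), and lattice walks in stable domains of attraction are treated in \cite{b19}. We need the upper bound with first moments only, and obtain it from Esseen's smoothing argument for concentration functions \cite{e66}.

\begin{lemma}\label{lem:green}
Suppose that $i\ne j$ do not form a proportional pair, and let $G=\sum_{n\ge0}P((S^i_n,S^j_n)\in\cdot)$. Then for $t\ge1$, $a,b\ge0$ and $y\in\mathbb R$,
\[
G([t-a,t]\times[y,y+b])\le C(1+a)\min\left\{1,\frac{1+b}{\sqrt t}\right\}.
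\]
\end{lemma}

\begin{proof}
The bound $C(1+a)$ is inherited from $G_i$. For the other one put $W=(T^i,T^j)$ and, for $0<\varepsilon\le1$ and $\theta\in\mathbb R^2$,
\[
\phi(\theta)=Ee^{-\varepsilon T^i+\mathrm i\theta\cdot W},\qquad
\chi(\theta)=ET^ie^{-\varepsilon T^i+\mathrm i\theta\cdot W}.
\]
The finite measure $H(dx)=x_1e^{-\varepsilon x_1}G(dx)$ has Fourier transform
\[
\widehat H=\sum_{n\ge1}n\chi\phi^{n-1}=\frac{\chi}{(1-\phi)^2}.
\]

We claim that there is $\eta\in(0,1]$ such that, for $\varepsilon\le\eta$ and $\theta\in[-\eta,\eta]^2$,
\begin{equation}\label{eq:reim}
1-\operatorname{Re}\phi(\theta)\ge c(\varepsilon+|\theta|^2),\qquad
\frac{\partial}{\partial\theta_1}\operatorname{Im}\phi(\theta)=\operatorname{Re}\chi(\theta)\ge\frac12 .
\end{equation}
The second inequality follows from $ET^i=1$ by dominated convergence. For the first, note that $EW=(1,1)$ and $P(T^i\ne T^j)>0$, so no line through the origin carries $W$. Hence the quadratic form $E[(\theta\cdot W)^2;|W|\le K]$ is positive definite for some $K$. If $K|\theta|\le1$, then
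\begin{align*}
1-\operatorname{Re}\phi(\theta)&=E(1-e^{-\varepsilon T^i})+E\left[e^{-\varepsilon T^i}(1-\cos(\theta\cdot W))\right]\\
&\ge\varepsilon E(1-e^{-T^i})+\tfrac13e^{-K}E\left[(\theta\cdot W)^2;|W|\le K\right],
\end{align*}
which proves \eq{reim}.

For fixed $\theta_2$, \eq{reim} allows us to change variables from $\theta_1$ to $w=\operatorname{Im}\phi(\theta)$. As $|\chi|\le1$,
\begin{equation}\label{eq:int}
\int_{[-\eta,\eta]^2}|\widehat H(\theta)|\,d\theta
\le\int_{\mathbb R}\int_{\mathbb R}\frac{2\,dw\,d\theta_2}{c^2(\varepsilon+\theta_2^2)^2+w^2}
=\frac{2\pi^2}{c\sqrt\varepsilon}.
\end{equation}
The function $x\mapsto\prod_{l=1}^2\big(\sin(\eta x_l/2)/(\eta x_l/2)\big)^2$ is nonnegative, is bounded away from zero on $[0,1]^2$, and is the Fourier transform of a bounded density on $[-\eta,\eta]^2$. Integrating its translates against $H$ and using \eq{int} gives $H(z+[0,1]^2)\le C/\sqrt\varepsilon$ for all $z\in\mathbb R^2$.

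For an integer $k\ge1/\eta$ choose $\varepsilon=1/k$. Then $x_1e^{-\varepsilon x_1}\ge ke^{-2}$ on $[k,k+1]$, and so
\begin{equation}\label{eq:unit}
G([k,k+1]\times[y,y+1])\le\frac C{\sqrt{1+k}} .
\end{equation}
By the bound on $G_i$, \eq{unit} extends to all integers $k\ge0$. Finally, cover $[t-a,t]\cap[0,\infty)$ by the intervals $[k,k+1]$ with $\lfloor(t-a)^+\rfloor\le k\le\lfloor t\rfloor$. There are at most $a+2$ of them. The average of $(1+k)^{-1/2}$ over these $k$ does not exceed its average over $0\le k\le\lfloor t\rfloor$, which is at most $2/\sqrt t$. Since $[y,y+b]$ is covered by at most $1+b$ unit intervals, the lemma follows.
\end{proof}

The second lemma restarts the process whose observed cycle comes last. Restarting at successive passage times also underlies the proofs in \cite{jk} and \cite{kt26}. With Lemma~\ref{lem:green} we can do so without knowing the order of these times or having a limit law for them.

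\begin{lemma}\label{lem:dec}
Let $\emptyset\ne I\subset M_m$ and let $F$ be a measurable function of $(x_i)_{i\in I}$ with $|F|\le1$. Let $h:[0,\infty)\to[0,1]$ be nonincreasing, and suppose that
\begin{equation}\label{eq:h}
\left|EF\big((x_i)_{i\in I\setminus\{j\}},X_j(s)\big)\right|\le h(s)
\end{equation}
for all $j\in I$, $s\ge0$ and $(x_i)_{i\in I\setminus\{j\}}$. If $D=D(\ti)\ge1$, then
\begin{equation}\label{eq:dec}
\left|EF\big((X_i(t_i))_{i\in I}\big)\right|\le C\left(R(D)+\frac1D\int_0^Dh(s)\,ds\right).
\end{equation}
\end{lemma}

\begin{proof}
We use throughout that $h(D)\le h(D/2)\le2D^{-1}\int_0^Dh(s)\,ds$. If $I=\{j\}$, the left side of \eq{dec} is at most $h(t_j)\le h(D)$. So let $|I|\ge2$, and write $\tau_i=\tau_i(t_i)$ and $\rho_j=\max_{i\in I\setminus\{j\}}\tau_i$.

The event $\{\rho_j<\tau_j\}=\{S^j_{\rho_j}\le t_j\}$ and the variables $X_i(t_i)$, $i\in I\setminus\{j\}$, are $\mathcal F_{\rho_j}$-measurable. On this event $X_j(t_j)=\widetilde X_j(t_j-S^j_{\rho_j})$, where $\widetilde X_j$ is built from $\xi_{\rho_j+1},\xi_{\rho_j+2},\ldots$. The process $\widetilde X_j$ is a copy of $X_j$ and is independent of $\mathcal F_{\rho_j}$, so \eq{h} applies conditionally. The events $\{\rho_j<\tau_j\}$, $j\in I$, are disjoint, and outside their union two of the $\tau_i$ coincide. Therefore the left side of \eq{dec} is at most
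\begin{equation}\label{eq:pairs}
\sum_{i,j\in I,\ i\ne j}\Big(P(\tau_i=\tau_j)+E\big[h(t_j-S^j_{\tau_i});\tau_i<\tau_j\big]\Big).
\end{equation}

Consider first a pair that is not proportional, and recall that $\sqrt{t_i}\ge D$. Summing over the values of $\tau_i$ and using Lemma~\ref{lem:green}, we get for every $y$
\[
P(S^j_{\tau_i}\in[y,y+1])=EG\big((t_i-T^i,t_i]\times[y-T^j,y+1-T^j]\big)\le\frac CD .
\]
Hence the expectation in \eq{pairs} is at most
\[
h(D)+\frac CD\sum_{k=0}^{\lfloor D\rfloor}h(k)\le h(D)+\frac CD\left(1+\int_0^Dh(s)\,ds\right).
\]
In the same way, with $T^*=\max\{T^i,T^j\}$,
\begin{align*}
P(\tau_i=\tau_j)&=EG\big((t_i-T^i,t_i]\times(t_j-T^j,t_j]\big)\\
&\le CE\left[(1+T^*)\min\{1,(1+T^*)/D\}\right]\le C\left(D^{-1}+R(D)\right),
\end{align*}
where the last step separates $T^*\le1$ from $T^*>1$. Since $1/D\le CR(D)$, both terms have the required size.

For a proportional pair we have $S^i_n=S^j_n$ for all $n$, and we may assume that $t_j\ge t_i+D$. Then $\tau_i\le\tau_j$, so the expectation with $i$ and $j$ interchanged vanishes. On $\{\gamma_i(t_i)\le D/2\}$ we have $\tau_i<\tau_j$ and $t_j-S^j_{\tau_i}\ge D/2$. Thus the pair contributes at most $h(D/2)+3P(\gamma_i(t_i)>D/2)$ to \eq{pairs}. By \eq{over2} and Markov's inequality, this probability is at most $CR(D)$.
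\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(a)$\Rightarrow$(b). Condition (a) says that $D(v_1(t),\ldots,v_m(t))\to\infty$. Let $f_i$ be continuous with $|f_i|\le1/2$, and put $g_i=f_i-\pi_i(f_i)$. By the one dimensional limit theorem,
\[
h(s)=\max_i\sup_{u\ge s}|Eg_i(X_i(u))|
\]
decreases to zero. For nonempty $I$, the function $F=\prod_{i\in I}g_i$ satisfies \eq{h}, so Lemma~\ref{lem:dec} gives $E\prod_{i\in I}g_i(X_i(v_i(t)))\to0$. Expanding $\prod_i(\pi_i(f_i)+g_i)$, we obtain
\[
E\prod_{i=1}^mf_i(X_i(v_i(t)))\longrightarrow\prod_{i=1}^m\pi_i(f_i).
\]
By scaling this holds for all bounded continuous $f_i$. By approximation from above and below it holds for indicators of $\pi_i$-continuity sets. On a separable product space that is equivalent to weak convergence to $\Pi$ (\cite{b99}, Theorem~2.8).

(b)$\Rightarrow$(c). Take $X^i(s)=(T^i-s)^+$.

(c)$\Rightarrow$(a). Suppose that (c) holds and that (a) fails for the proportional pair $i,j$. The two renewal processes coincide, so we drop their indices. Interchanging $i$ and $j$ if necessary, there is a sequence of values of $t$ along which $v_i=u_n\to\infty$ and $v_j=u_n+d_n$, with $0\le d_n\to d<\infty$. By (c),
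\[
\Lambda_n:=S_{\tau(u_n+d_n)}-S_{\tau(u_n)}=d_n+\gamma(u_n+d_n)-\gamma(u_n)
\]
converges in distribution to $\Lambda=d+\gamma''-\gamma'$, where $\gamma',\gamma''$ are independent with law $F_e$. Now $\Lambda_n=0$ whenever $\gamma(u_n)>d_n$, while $\Lambda$ has a density. Hence
\[
F_e((d,\infty))=\lim_nP(\gamma(u_n)>d_n)\le P(\Lambda=0)=0,
\]
that is, $T\le d$ a.s.

It follows that $\Phi(z)=\int e^{zx}F_e(dx)=(Ee^{zT}-1)/z$ is an entire function of exponential type with $\Phi(0)=1$. If it had no zeros, Hadamard's factorization theorem would give $\Phi(z)=e^{az}$ for some $a$. This is impossible, because by the Riemann--Lebesgue lemma $\Phi$ tends to zero in both directions of the imaginary axis. So there is $z\ne0$ with $\Phi(z)=0$, and then $Ee^{zT}=1$. The martingale $e^{zS_k}$ is bounded up to time $\tau(u_n+d_n)$, and optional stopping between $\tau(u_n)$ and $\tau(u_n+d_n)$ gives $Ee^{z\Lambda_n}=1$. As the $\Lambda_n$ are uniformly bounded,
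\[
1=Ee^{z\Lambda}=e^{zd}\Phi(z)\Phi(-z)=0,
\]
a contradiction.
\end{proof}

Condition \eq{jk} implies (a), so Theorem~\ref{thm:iff} contains the theorem of \cite{jk}. In the next two corollaries only (i) and (ii) are assumed, and the means are arbitrary.

\begin{corollary}\label{cor:free}
If there is no proportional pair, then $(X_1(t_1),\ldots,X_m(t_m))$ converges in distribution to $\Pi$ as $\min_it_i\to\infty$ in any manner.
\end{corollary}

\begin{corollary}\label{cor:blocks}
The vector $(X_1(t),\ldots,X_m(t))$ always converges in distribution. Partition $M_m$ into blocks according to the relation ``$T^i=T^j$ a.s.'', and let $T^b$ be the common cycle length of block $b$. In the limit the blocks are independent, and block $b$ has the law
\[
f\longmapsto\frac1{ET^b}E\int_0^{T^b}f\big((X^i(s))_{i\in b}\big)\,ds .
\]
\end{corollary}

Corollary~\ref{cor:free} is the case in which (a) is vacuous. For Corollary~\ref{cor:blocks}, regard each block as one regenerative process. Two different blocks with proportional cycle lengths have different means, so (a) holds with $v_i(t)=t$.

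\medskip
We turn to the speed of convergence. A law on $\mathbb R^k$ is called spread out if one of its convolution powers has a nonzero absolutely continuous component. Let $\|\nu\|=\sup_{|F|\le1}|\nu(F)|$ be the total variation norm and, with $\mathcal L$ denoting the law, put
\[
\Delta(\ti)=\big\|\mathcal L(X_1(t_1),\ldots,X_m(t_m))-\Pi\big\|.
\]
Theorems~\ref{thm:rate} and~\ref{thm:exp} are stated for unit means. The change of scale given after Theorem~\ref{thm:iff} converts them to general means.

\begin{theorem}\label{thm:rate}
Assume {\rm(i)} and {\rm(ii)}, and let each $T^i$ be spread out with mean one.
\begin{description}
\item{\rm(a)} Whenever $D(\ti)\ge1$,
\[
\Delta(\ti)\le CR(D(\ti)).
\]
In particular, if there is no proportional pair and $E(T^i)^p<\infty$ for all $i$ and some $1<p\le2$, then $\Delta(\ti)=O\big((\min_it_i)^{-(p-1)/2}\big)$.
\item{\rm(b)} Let $m=2$, $0<E(T^1-T^2)^2<\infty$ and $P(T^1T^2>0)>0$. Take $X^1(s)=X^2(s)=(s,V)$, where $V$ is uniform on $(0,1)$ and independent of $\TT$. Then for all large $t$,
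\[
cR(\sqrt t)\le\sup_{t_1,t_2\ge t}\Delta(t_1,t_2)\le CR(\sqrt t).
\]
\end{description}
\end{theorem}

\begin{proof}
(a) We first show that for each $j$ there is a random variable $\Theta_j\ge0$ with
\begin{equation}\label{eq:couple}
\|\mathcal L(X_j(s))-\pi_j\|\le2P(\Theta_j>s),\qquad E\min\{\Theta_j,x\}\le CxR(x)
\end{equation}
for $s\ge0$ and $x\ge1$. This is the usual coupling of spread out renewal processes (\cite{a03}, Section VII.2), in which we keep track of truncated means.

Since $T^j$ is spread out with finite mean, $\gamma_j(s)$ converges to $F^j_e$ in total variation (\cite{a03}, Section VII.1). Choose $a$ such that, for all $s,s'\ge a$, the laws of $\gamma_j(s)$ and $\gamma_j(s')$ can be coupled to agree with probability at least $1/2$. We construct a zero delayed and a stationary renewal process in stages. At stage $k$ they have been constructed up to renewal epochs $e_k$ and $e_k'$, starting with $e_0=0$ and $e_0'\sim F^j_e$. If $e_k=e_k'$, call this value $\Theta_j$ and use common increments from then on. Otherwise put $u_k=\max\{e_k,e_k'\}+a$ and extend the processes to their first epochs $e_{k+1},e_{k+1}'$ after $u_k$. Given the past, the two overshoots over $u_k$ have the laws of $\gamma_j(u_k-e_k)$ and $\gamma_j(u_k-e_k')$. We couple the extensions so that these agree with probability at least $1/2$.

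The extension from stage $k$ is needed with probability at most $2^{-k}$. It increases $\max\{e_k,e_k'\}$ by at most $a$ plus the two overshoots. Subadditivity of $\min\{\cdot,x\}$ and \eq{over2} give
\[
E\min\{\Theta_j,x\}\le E\min\{e_0',x\}+\sum_{k\ge0}2^{-k}\big(a+CxR(x)\big)\le CxR(x),
\]
because $E\min\{e_0',x\}\le E[T^j\min\{T^j,x\}]$. The two ages agree from $\Theta_j$ on, so $\|\mathcal L(\beta_j(s))-F^j_e\|\le2P(\Theta_j>s)$. For $|f|\le1$ let $\tilde f(u)=E[f(X^j(u))\mid T^j>u]$, taken to be zero if $P(T^j>u)=0$. Then $Ef(X_j(s))=E\tilde f(\beta_j(s))$ and $\pi_j(f)=F^j_e(\tilde f)$, and \eq{couple} follows.

Now let $F$ be a measurable function of all $m$ coordinates with $|F|\le1$, and let $\mathsf P_i$ be the operator that integrates coordinate $i$ against $\pi_i$. Hoeffding's decomposition \cite{h48} reads
\begin{equation}\label{eq:hoef}
F=\Pi(F)+\sum_{\emptyset\ne I\subset M_m}F_I,\qquad F_I=\prod_{i\in I}(1-\mathsf P_i)\prod_{i\notin I}\mathsf P_i\,F .
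\end{equation}
Here $F_I$ depends only on the coordinates in $I$, $|F_I|\le2^m$, and $\mathsf P_jF_I=0$ for $j\in I$. By \eq{couple}, $2^{-m}F_I$ satisfies \eq{h} with $h(s)=\min\{1,2\sum_jP(\Theta_j>s)\}$, and $\int_0^Dh(s)\,ds\le CDR(D)$. Lemma~\ref{lem:dec} gives the bound. The special case follows from $\min\{1,u\}\le u^{p-1}$.

(b) The upper bound is part (a). Denote the supremum by $\Delta^*$, and put $x=\sqrt t$, $W=\min\{T^1,T^2\}$ and $W_n=\min\{T^1_n,T^2_n\}$. The age at time $t$ cannot exceed $t$, so
\begin{equation}\label{eq:low1}
\Delta^*\ge F^1_e((t,\infty))\ge E(W-t)^+ .
\end{equation}
If $\tau_1(t_1)=\tau_2(t_2)$, the two observed values of $V$ are equal, and equality has probability zero under $\Pi$. So $\Delta(t_1,t_2)\ge P(\tau_1(t_1)=\tau_2(t_2))$.

By the law of large numbers and Chebyshev's inequality, there is $K$ such that, for large $t$ and $2t\le n\le3t$, the event
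\[
\{\SSS_n\in[t,4t]^2,\ |S^1_n-S^2_n|\le Kx\}
\]
has probability at least $1/2$. It is independent of $w=\min\{W_{n+1},t\}$. On this event the set $\SSS_n+\{\uu\in[0,w)^2:|u_1-u_2|\le x\}$ lies in
\[
Q=\{(t_1,t_2)\in[t,5t]^2:|t_1-t_2|\le(K+1)x\}.
\]
It has area at least $w\min\{w,x\}$, and $\tau_1(t_1)=\tau_2(t_2)=n+1$ at each of its points. The area of $Q$ is at most $Ctx$. Summing over $n$,
\begin{equation}\label{eq:low2}
Ctx\,\Delta^*\ge\int_QP(\tau_1(t_1)=\tau_2(t_2))\,dt_1dt_2\ge ct\,E\big[\min\{W,t\}\min\{W,x\}\big].
\end{equation}
With $\psi(u)=u\min\{1,u/x\}$, \eq{low1} and \eq{low2} yield $\Delta^*\ge cE\psi(W)$. Finally, $\psi(u+u')\le4\psi(u)+4\psi(u')$ and $T^i\le W+|T^1-T^2|$, so
\[
R(x)\le8E\psi(W)+\frac8xE(T^1-T^2)^2\le CE\psi(W).
\]
The last step uses $xE\psi(W)\ge E[W\min\{W,1\}]>0$.
\end{proof}

Every spread out law on $(0,\infty)$ with mean one occurs as the common marginal in part (b). Indeed, let $T^1$ have this law, and choose $b$ so that its conditional law given $T^1\le b$ is nondegenerate. Put $T^2=T^1$ if $T^1>b$, and otherwise draw $T^2$ independently from that conditional law. Since $xR(x)\uparrow\sum_iE(T^i)^2$, the uniform rate $t^{-1/2}$ holds for all nonproportional pairs with this marginal, and all cycle contents, if and only if the marginal has a finite variance.

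The last theorem identifies the coefficient of $t^{-1/2}$. At this order only pairs of processes interact.

\begin{theorem}\label{thm:exp}
Assume {\rm(i)} and {\rm(ii)}, that $\mu_i=1$ and $E(T^i)^2<\infty$ for all $i$, and that the law of $\TT$ is spread out in $\mathbb R^m$. For bounded Borel functions $f_1,\ldots,f_m$ put
\[
Y^i=\int_0^{T^i}\big(f_i(X^i(s))-\pi_i(f_i)\big)\,ds,
\]
and let $\sigma_{ij}^2=E(T^i-T^j)^2$ and $t_{ij}=\min\{t_i,t_j\}$. Then, as $t_*=\min_it_i\to\infty$, uniformly in $\ti$,
\begin{align*}
E\prod_{i=1}^mf_i(X_i(t_i))={}&\prod_{i=1}^m\pi_i(f_i)\\
&+\sum_{i<j}\frac{E[Y^iY^j]}{\sigma_{ij}\sqrt{2\pi t_{ij}}}\exp\left(-\frac{(t_i-t_j)^2}{2\sigma_{ij}^2t_{ij}}\right)\prod_{k\ne i,j}\pi_k(f_k)+o(t_*^{-1/2}).
\end{align*}
\end{theorem}

\begin{proof}
The assumptions imply that each $T^i$ is spread out and that no pair is proportional. They also give $R(x)\le C/x$. Let $g_i=f_i-\pi_i(f_i)$, scaled so that $|g_i|\le1$. After expanding the product, it suffices to find
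\[
A(\ti)=E\prod_{i\in I}g_i(X_i(t_i))
\]
up to $o(t^{-1/2})$ for each nonempty $I$, where $t=\min_{i\in I}t_i\ge t_*$. If $|I|=1$, then $A(\ti)=O(1/t)$ by \eq{couple}. Let $|I|\ge2$, and from now on restrict all vectors to the coordinates in $I$. Fix $\varepsilon\in(0,1)$ and put
\[
L=\varepsilon\sqrt t,\qquad Z_i=\frac1L\int_{t_i}^{t_i+L}g_i(X_i(s))\,ds .
\]
All $o(\cdot)$ terms below refer to $t\to\infty$ with $\varepsilon$ fixed, and are uniform in $\ti$.

\smallskip
{\em Step 1: averaging the observation times.} We have
\begin{equation}\label{eq:shift}
\|\mathcal L(\SSS_n-\uu)-\mathcal L(\SSS_n)\|\le C(1+|\uu|)/\sqrt n .
\end{equation}
To see this, note that the convolution of two bounded integrable functions is continuous. So for some $r$ and $p>0$, the law of $\SSS_r$ dominates $p$ times the uniform law on a cube. Thus $\SSS_n$ can be represented with a binomial$(\lfloor n/r\rfloor,p)$ variable $\kappa$ so that, given $\kappa$, it is a sum of $\kappa$ independent uniform vectors and an independent remainder. For $\kappa\ge1$, the sum of the uniform vectors has independent coordinates with unimodal densities bounded by $C/\sqrt\kappa$. A shift by $\uu$ therefore changes its law by at most $C|\uu|/\sqrt\kappa$. Since $P(\kappa<cn)\le C/n$, \eq{shift} follows.

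Let $\tilde A(\mathbf s)=A(\mathbf s)$ if $\min_is_i\ge t/2$, and $\tilde A(\mathbf s)=0$ otherwise. By Theorem~\ref{thm:rate}(a), applied to the processes in $I$, $|\tilde A|\le C/\sqrt t$. Take $n=\lfloor t/4\rfloor$, so that $P(\max_iS^i_n>t/2)\le C/t$. Conditioning on $\mathcal F_n$ gives
\[
|A(\ti+\uu)-E\tilde A(\ti+\uu-\SSS_n)|\le C/t,\qquad\uu\ge0 .
\]
With \eq{shift} we get $|A(\ti+\uu)-A(\ti)|\le C(1+|\uu|)/t$. Averaging over $\uu\in[0,L]^I$,
\begin{equation}\label{eq:avg}
\sqrt t\,\Big|A(\ti)-E\prod_{i\in I}Z_i\Big|\le C\varepsilon+o(1).
\end{equation}

\smallskip
{\em Step 2: passing to complete cycles.} Let $Y^i_n$ be the copy of $Y^i$ computed from $\xi_n$. It has mean zero by \eq{pi}, and $|Y^i_n|\le T^i_n$. Put
\[
\mathcal N_i=\{n:\tau_i(t_i)<n\le\tau_i(t_i+L)\},\qquad K_i=\sum_{n\in\mathcal N_i}Y^i_n .
\]
As $\{n\in\mathcal N_i\}\in\mathcal F_{n-1}$, $K_i$ is a sum of martingale differences. The cardinality $|\mathcal N_i|$ is stochastically smaller than $\tau_i(L)$. So for $L\ge1$ we have $E|\mathcal N_i|\le CL$, $E|\mathcal N_i|^2\le CL^2$ and $EK_i^2\le CL$. Moreover, with the maximum over the empty set taken as zero,
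\[
|LZ_i-K_i|\le\min\{\gamma_i(t_i),L\}+\max_{n\in\mathcal N_i}T^i_n .
\]
By \eq{over}, the second moment of the first term is at most $CE[(1+T^i)\min\{T^i,L\}^2]$, which is $o(L)$ by dominated convergence. That of the second term is at most $b^2+CL\,E[(T^i)^2;T^i>b]$ for every $b>0$. Hence
\begin{equation}\label{eq:L2}
E(LZ_i-K_i)^2=o(L).
\end{equation}

\smallskip
{\em Step 3: three or more factors.} Given $\delta>0$, write $Y^i=Y'+Y''$, where both terms are centered functions of $\xi$, $Y'$ is bounded and $E(Y'')^2\le\delta$. Split $K_i=K'+K''$ accordingly, and put $Z'=K'/L$ and $Z''=Z_i-Z'$. Burkholder's inequality gives $E(K')^4\le C_\delta L^2$, where $C_\delta$ also depends on the bound on $Y'$. Thus $E|Z'|^3=o(1/L)$. By \eq{L2}, $E(Z'')^2\le(C\delta+o(1))/L$. Since $|Z_i|\le1$, we have $|Z_i|^3\le8|Z'|^3+4(Z'')^2$. As $\delta$ is arbitrary, $E|Z_i|^3=o(1/L)$.

If $|I|\ge3$, H\"older's inequality now gives $E\prod_{i\in I}|Z_i|=o(t^{-1/2})$. Letting $t\to\infty$ and then $\varepsilon\downarrow0$ in \eq{avg} shows that $A(\ti)=o(t^{-1/2})$.

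\smallskip
{\em Step 4: two factors.} Let $I=\{i,j\}$, $t=t_i\le t_j$ and $x=(t_j-t_i)/\sqrt t$. By \eq{L2} and the orthogonality of martingale differences,
\begin{equation}\label{eq:cov}
L^2E[Z_iZ_j]=E[K_iK_j]+o(L)=E[Y^iY^j]\,E|\mathcal N_i\cap\mathcal N_j|+o(L).
\end{equation}
By tightness of the residual lifetimes and the law of large numbers, $\mathcal N_i$ and $\mathcal N_j$ are integer intervals of length $L+o_P(\sqrt t)$. Therefore
\[
|\mathcal N_i\cap\mathcal N_j|=\big(L-|\tau_j(t_j)-\tau_i(t_i)|\big)^++o_P(\sqrt t).
\]
Consider a sequence with $t\to\infty$ and $x\to x_0\in[0,\infty]$. If $x_0<\infty$, then $\tau_k(t_k)/t\to1$ in probability for $k=i,j$, and Kolmogorov's maximal inequality gives
\[
\tau_k(t_k)-t_k=\gamma_k(t_k)-\big(S^k_{\tau_k(t_k)}-\tau_k(t_k)\big)=-\big(S^k_{\lfloor t\rfloor}-\lfloor t\rfloor\big)+o_P(\sqrt t).
\]
So $(\tau_j(t_j)-\tau_i(t_i))/\sqrt t$ is asymptotically normal with mean $x_0$ and variance $\sigma_{ij}^2$. If $x_0=\infty$, it tends to infinity in probability, by the finite case and the monotonicity of $\tau_j$. The variables $|\mathcal N_i\cap\mathcal N_j|/\sqrt t$ have bounded second moments, so their means converge as well. Every sequence with $t\to\infty$ has a subsequence of this kind. Hence, with $\varphi$ the centered normal density of variance $\sigma_{ij}^2$, uniformly in $x\ge0$,
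\[
\frac{E|\mathcal N_i\cap\mathcal N_j|}{\sqrt t}=\int(\varepsilon-|y|)^+\varphi(y-x)\,dy+o(1)=\varepsilon^2\varphi(x)+O(\varepsilon^3)+o(1).
\]
Together with \eq{avg} and \eq{cov} this yields
\[
\big|\sqrt t\,A(\ti)-E[Y^iY^j]\varphi(x)\big|\le C\varepsilon+o(1).
\]
Letting $t\to\infty$ and then $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\section{The three models revisited}\label{sec:app}
In all three models we assume that the cycle lengths satisfy (i).

\subsection{L\'evy driven queues with secondary jump inputs}
In Subsection~\ref{sec:queues}, $T^i$ is the first passage time of $L_i$ to $-U^i$, and $\mu_i=EU^i/|EL_i(1)|$. Suppose that none of the $L_i$ is deterministic. Given $(U^1,\ldots,U^m)$, the cycle lengths are independent, and $T^i$ has Laplace transform $\exp(-U^i\Psi_i^{-1}(q))$, where $\Psi_i(\alpha)=\log Ee^{-\alpha L_i(1)}$. As $\Psi_i$ is not linear, these conditional laws are nondegenerate. So no pair is proportional. By Corollary~\ref{cor:free} the workloads are asymptotically independent, whatever the means and the dependence among the jumps. This includes identical input laws with $U^1_n=\cdots=U^m_n$.

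\subsection{L\'evy driven clearing processes}
By Corollary~\ref{cor:blocks}, the contents in Subsection~\ref{sec:clearing} always have a joint limit law. It is of product form as soon as no two stores have a.s.\ identical clearing times.

To measure the remaining dependence, let $m=2$, and let $\TT$ be spread out in $\mathbb R^2$ with finite variances and common mean $\mu$. For $\alpha_i>0$ suppose that $\eta_i=-\log Ee^{-\alpha_iJ_i(1)}>0$. With $f_i(x)=e^{-\alpha_ix}$, the variables $Y^1,Y^2$ are conditionally independent given $\TT$, with conditional means $y_i(T^i)$, where
\[
y_i(u)=\frac1{\eta_i}\left(1-e^{-\eta_iu}-\frac u\mu\big(1-Ee^{-\eta_iT^i}\big)\right).
\]
Theorem~\ref{thm:exp}, after the change of time scale, gives
\[
\operatorname{Cov}\big(e^{-\alpha_1X_1(t)},e^{-\alpha_2X_2(t)}\big)
=\frac{E[y_1(T^1)y_2(T^2)]}{\sqrt{2\pi\mu t\operatorname{Var}(T^1-T^2)}}+o(t^{-1/2}).
\]

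\subsection{Real-time status updating}
For the model of Subsection~\ref{sec:updating} take $X^i(s)=1_{\{s\ge B^i\}}$. By Corollary~\ref{cor:blocks}, the probability that all the latest updates have been delivered converges to
\[
\prod_b\frac{E\big(T^b-\max_{i\in b}B^i\big)^+}{ET^b},
\]
where $b$ runs over the blocks of sources with a.s.\ identical update times. If there are no two such sources, this is $\prod_iE(T^i-B^i)^+/\mu_i$. Equal rates are allowed, and so is any dependence between the transmission times and the intervals within one vector of cycles.

\begin{remark}\rm
The sufficiency of condition (a) in Theorem~\ref{thm:iff} has a lattice version. Let each $T^i$ be integer valued with span one and finite positive mean, let the $v_i(t)$ be integers, and replace the integral in \eq{pi} by the sum over $s=0,\ldots,T^i-1$. The discrete renewal theorem gives marginal convergence in total variation along the integers. Lemmas~\ref{lem:green} and~\ref{lem:dec} do not use nonarithmeticity, and \eq{h} is now needed only at lattice points. So \eq{hoef} shows that (a) implies convergence to $\Pi$ in total variation. Thus, for i.i.d.\ increments, no Brownian limit is needed for asymptotic independence in the integer setting of \cite{kt26} either. The Markov modulation and the joint Gaussian limits of that paper are not covered by our results.
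\end{remark}

\end{document}
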